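\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\AAA}{\boldsymbol A}
\newcommand{\QQQ}{\boldsymbol Q}
\newcommand{\SSS}{\boldsymbol S}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\vuo}{\mathbin{\square}}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
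\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Splitting systems of monotone inclusions with unknown weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the splitting algorithm of D\~ung and V\~u for a system of $m$
inclusions whose $\nu_0$-Lipschitzian coupling is monotone only after its
components are multiplied by unknown positive weights. The algorithm converges
weakly with step sizes that do not depend on the weights: it suffices to replace
$\nu_0$ by $\nu_0\cot(\pi/(4m))$ in the step size rule. This constant is optimal
for every $m$. For constant step sizes the threshold has the larger order
$(\log m)/m$. Conversely, for an irreducible coupling in finite dimension,
convergence for all univariate operators on $2m$ copies of the system forces
such weights to exist. An application to Nash equilibria is given.
\end{abstract}

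\section{Introduction}

Let $\HH$ be a real Hilbert space. An operator $A\colon\HH\to2^{\HH}$ is
monotone when $\scal{x-y}{u-v}\geq0$ for all $u\in Ax$ and $v\in Ay$, and
maximally monotone when, in addition, it has no proper monotone extension. Its
resolvent is $J_A=(\Id+A)^{-1}$ and its set of zeros is $\zer A$. Let $A$ be
maximally monotone and let $C\colon\HH\to\HH$ be monotone and
$\nu_0$-Lipschitzian. If $\zer(A+C)\neq\varnothing$, the method of Tseng
\cite{Tse},
\begin{equation}\label{e:fbf}
p_n=J_{\gamma_nA}(x_n-\gamma_nCx_n),\qquad
x_{n+1}=p_n-\gamma_n(Cp_n-Cx_n),
\end{equation}
converges weakly to a zero of $A+C$ as long as the step sizes $\gamma_n$ stay in
a compact subset of $]0,1/\nu_0[$. In a product space
$\HH=\HH_1\oplus\cdots\oplus\HH_m$ it solves the system
\begin{equation}\label{e:sys0}
0\in A_i\overline x_i+C_i(\overline x_1,\ldots,\overline x_m)\qquad(1\leq i\leq m),
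\end{equation}
in which the operators $A_i$ are univariate and the coupling
$C=(C_1,\ldots,C_m)$ is multivariate. Such systems were considered in \cite{ABC}
for a cocoercive coupling. Linear compositions and parallel sums were brought
within the reach of \eqref{e:fbf} in \cite{BAC,Com,BCN,BeC}, among others.
D\~ung and V\~u \cite{DV} combined parallel sums of composite operators with a
multivariate coupling. They require $C$ to be Lipschitzian and monotone for one
and the same scalar product on $\HH$.

This requirement depends on the units in which the inclusions are written.
Multiplying the $i$th inclusion in \eqref{e:sys0} by $\lambda_i>0$ changes
neither the solutions nor the monotonicity of $A_i$, but it may create or destroy
the monotonicity of $C$. The invariant hypothesis, which goes back to Rosen
\cite{Ros}, is that $(\lambda_1C_1,\ldots,\lambda_mC_m)$ be monotone for
\emph{some} positive weights. Known weights can be absorbed in the scalar
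product. However, the weights need not be available, for instance when the
inclusions belong to agents who measure their costs in private units. If one only
knows that $\lambda_i/\lambda_j\leq\kappa$, a comparison of norms shows that
\eqref{e:fbf} converges for step sizes below $1/(\nu_0\sqrt\kappa)$. Without a
bound on the weights this argument allows no step size at all. We ask whether
some step size works for all weights, and how large it can be. The setting is the
following.

\begin{problem}\label{prob}
Let $m,s\geq1$ be integers. For $1\leq i\leq m$ and $1\leq k\leq s$, the data are
real Hilbert spaces $\HH_i,\GG_k,\XX_k,\YY_k$, vectors $z_i\in\HH_i$ and
$r_k\in\GG_k$, maximally monotone operators $A_i$ on $\HH_i$, $B_k$ on $\YY_k$
and $D_k$ on $\XX_k$, and bounded linear operators
$L_{k,i}\colon\HH_i\to\GG_k$, $M_k\colon\GG_k\to\YY_k$ and
$N_k\colon\GG_k\to\XX_k$. Let $C=(C_i)_{1\leq i\leq m}$ be $\nu_0$-Lipschitzian
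on $\HH=\bigoplus_i\HH_i$, where $\nu_0>0$, and let $\kappa\in[1,+\infty]$.
Suppose that there exist weights $\lambda_1,\ldots,\lambda_m>0$, which are not
part of the data, with ratios $\lambda_i/\lambda_j\leq\kappa$ and such that
\begin{gather}
(\forall (x,y)\in\HH^2)\quad
\sum_{i=1}^m\lambda_i\scal{x_i-y_i}{C_ix-C_iy}\geq0,\label{e:mon}\\
\lambda_i=\lambda_j\quad\text{whenever $N_kL_{k,i}\neq0$ and
$N_kL_{k,j}\neq0$ for some $k$.}\label{e:comp}
\end{gather}
The task is to find a point of the set $\Omega$ of all
$(\overline x,\overline v)\in\HH\oplus\bigoplus_k\GG_k$ which satisfy
\begin{equation}\label{e:sys}
\begin{cases}
z_i-\sum_{k}L_{k,i}^*\overline v_k\in A_i\overline x_i+C_i\overline x
&(1\leq i\leq m),\\[1mm]
\sum_{i}L_{k,i}\overline x_i-r_k\in
(M_k^*B_kM_k)^{-1}\overline v_k+(N_k^*D_kN_k)^{-1}\overline v_k
&(1\leq k\leq s).
\end{cases}
\end{equation}
\end{problem}

The value $\kappa=+\infty$ means that nothing is known about the size of the
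weights. Problem~\ref{prob} is related to earlier work as follows.
\begin{enumerate}
\item For equal weights it is \cite[Problem 1.1]{DV}.
\item If each variable has its own composite terms, as in \cite{BCN}, then
\eqref{e:comp} holds automatically. In general it cannot be omitted, see
Remark~\ref{r:1}(iii).
\item If the $C_i$ are the partial gradients of the losses in a game,
\eqref{e:mon} is the nonstrict form of Rosen's condition \cite{Ros}. Splitting
methods for the case of equal weights are given in \cite{BAC2}. Weighted sums of
this kind are also classical in the stability theory of interconnected systems
\cite{MH}.
\item Optimistic and extragradient methods have been analyzed in some classes of
finite games which are defined through weights, such as strategically zero-sum
games \cite{APFS} and harmonic games \cite{Leg,Laz}. For general Lipschitzian
couplings satisfying \eqref{e:mon}, we know of no earlier step size bound for
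\eqref{e:fbf} better than $1/(\nu_0\sqrt\kappa)$.
\end{enumerate}

In Section~\ref{s:2} we prove that the algorithm of \cite{DV} solves
Problem~\ref{prob} without using the weights. In Section~\ref{s:3} we show that
our step size conditions are sharp, and we prove a converse concerning
\eqref{e:mon}. For \eqref{e:sys0} with $\kappa=+\infty$, the threshold for
$\gamma_n\nu_0$ is
\[
\text{exactly }\ \tan\frac{\pi}{4m}\ \text{ for variable step sizes,}\qquad
\text{of order }\ \frac{\log(m+1)}{m}\ \text{ for constant step sizes.}
\]
For finite $\kappa$, the orders are obtained by replacing $m$ with
$\min\{m,1+\log\kappa\}$. In particular the factor $\sqrt\kappa$ above can be
lowered to $O(1+\log\kappa)$. Section~\ref{s:4} deals with Nash equilibria.

\medskip
\noindent{\bf Notations.} We refer to \cite{BC} for standard facts on monotone
operators. Let $\KK=\KK_1\oplus\cdots\oplus\KK_m$ and
$\lambda\in\left]0,+\infty\right[^m$. We set $\Lambda x=(\lambda_ix_i)_i$ and
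$\scal xy_\lambda=\scal{\Lambda x}{y}$, with associated norm $\|\cdot\|_\lambda$.
An operator is \emph{$\lambda$-monotone} if it is monotone for this scalar
product. Unless a weight is indicated, all metric notions refer to the unweighted
scalar product. Finally, $V_m$ is the $m\times m$ matrix with entries $1$ on the
diagonal, $2$ below it and $0$ above it. It is monotone, since all entries of
$V_m+V_m^*$ equal $2$. Davies and Simon \cite[Theorem 2]{DS} proved that
\begin{equation}\label{e:DS}
\|V_m\|=\cot\frac{\pi}{4m}.
\end{equation}

\section{Algorithm and convergence}\label{s:2}

Let $\GG,\XX,\YY$ be the direct sums of the spaces $\GG_k,\XX_k,\YY_k$. Let
$A,B,D,M,N$ be the products of the operators $A_i,B_k,D_k,M_k,N_k$, let
$Lx=(\sum_iL_{k,i}x_i)_k$, and let $z=(z_i)_i$, $r=(r_k)_k$. For
$w=(x,y,v_1,v_2)$ in $\KK=\HH\oplus\GG\oplus\XX\oplus\YY$, set
\begin{equation}\label{e:lift}
\begin{cases}
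\AAA w=(Ax-z)\times\{0\}\times(D^{-1}v_1+Nr)\times B^{-1}v_2,\\
\SSS w=(L^*N^*v_1,\;M^*v_2-N^*v_1,\;Ny-NLx,\;-My),\\
\QQQ w=(Cx,0,0,0)+\SSS w.
\end{cases}
\end{equation}
Written in components, iteration \eqref{e:alg} below is the algorithm of
\cite[Theorem 2.1]{DV}, up to the normalization of the error terms.

\begin{theorem}\label{t:main}
In Problem~\ref{prob}, assume that $\Omega\neq\varnothing$, and set
\[
\sigma=\sqrt{\sum_{i,k}\|N_kL_{k,i}\|^2+\max_k\big(\|N_k\|^2+\|M_k\|^2\big)},
\qquad q=\min\big\{m,1+\lfloor\log_4\kappa\rfloor\big\}.
\]
Let $w_0\in\KK$, let $(a_n)$, $(b_n)$, $(c_n)$ be absolutely summable sequences in
$\KK$, and define $w_n=(x_n,y_n,v_{1,n},v_{2,n})$ by
\begin{equation}\label{e:alg}
\begin{array}{l}
\operatorname{For}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
u_n=w_n-\gamma_n(\QQQ w_n+a_n)\\
p_n=J_{\gamma_n\AAA}u_n+b_n\\
w_{n+1}=w_n-u_n+p_n-\gamma_n(\QQQ p_n+c_n).
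\end{array}\right.
\end{array}
\end{equation}
Suppose that one of the following conditions is satisfied.
\begin{itemize}
\item[\rm(a)] The step sizes lie in $[\varepsilon,(1-\varepsilon)/\beta]$, where
$0<\varepsilon<1/(\beta+1)$ and
\[
\beta=\nu_0\min\Big\{\cot\frac{\pi}{4m},\,37q\Big\}+\sigma .
\]
\item[\rm(b)] The errors vanish, $\gamma_n\equiv\gamma>0$, and
$\displaystyle\gamma(\nu_0+\sigma)\leq\frac{\log(q+1)}{130\,q}$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item $\sum_{n\in\NN}\|w_n-p_n\|^2<+\infty$.
\item $w_n\weakly\overline w=(\overline x,\overline y,\overline v_1,\overline v_2)
\in\zer(\AAA+\QQQ)$, and $(\overline x,N^*\overline v_1)\in\Omega$.
\item Let $A_j$ be uniformly monotone at $\overline x_j$, that is,
$\scal{x-\overline x_j}{u-\overline u}\geq\phi(\|x-\overline x_j\|)$ for all
$u\in A_jx$ and $\overline u\in A_j\overline x_j$, with $\phi\geq0$ increasing
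and zero only at $0$. Then the $j$th component of $x_n$ converges strongly to
$\overline x_j$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. In all of them,
$\KK=\KK_1\oplus\cdots\oplus\KK_m$ is an arbitrary direct sum of real Hilbert
spaces, $\lambda_i/\lambda_j\leq\kappa$, and
\begin{equation}\label{e:H}
Q\colon\KK\to\KK\ \text{ is $1$-Lipschitzian and $\lambda$-monotone.}
\end{equation}

\begin{lemma}\label{l:lin}
For all $x,y\in\KK$ there is a linear operator $T$ which satisfies \eqref{e:H}
and $T(x-y)=Qx-Qy$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto the finite-dimensional space
\[
E=\bigoplus_i\operatorname{span}\{x_i,y_i,(Qx)_i,(Qy)_i\}.
\]
Since $P$ commutes with $\Lambda$, the restriction of $PQ$ to $E$ satisfies
\eqref{e:H}. So do its mollifications $Q_\epsilon$, their derivatives, and the
averages $T_\epsilon=\int_0^1Q_\epsilon'(y+t(x-y))\,dt$. Moreover
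$T_\epsilon(x-y)=Q_\epsilon x-Q_\epsilon y\to Qx-Qy$ as $\epsilon\downarrow0$.
Take $T=T_0P$, where $T_0$ is a cluster point of $(T_\epsilon)$.
\end{proof}

\begin{lemma}\label{l:cot}
$Q$ is $\cot(\pi/(4m))$-Lipschitzian for $\|\cdot\|_\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:lin} we may assume that $Q=T$ is linear. Since the constant
increases with $m$, we may also assume that no $\KK_i$ is zero. The operator
$K=\Lambda^{1/2}T\Lambda^{-1/2}$ is monotone, and we have to bound $\|K\|$.

Let $i\neq j$, let $e\in\KK_j$ and $f\in\KK_i$ be unit vectors, and set
$\epsilon=\sqrt{\lambda_j/\lambda_i}$ and $\alpha=\scal{Ke}{f}$. Then
$\scal{Te}{f}=\epsilon\alpha$ and $\scal{Kf}{e}=\epsilon\scal{Tf}{e}$. The
inequality $\scal{K(e-f)}{e-f}\geq0$ reads
$\alpha\leq\scal{Te}{e}+\scal{Tf}{f-\epsilon e}$. Adding $\epsilon^2\alpha$ to
both sides, we get
\[
(1+\epsilon^2)\alpha\leq\scal{Te}{e+\epsilon f}+\scal{Tf}{f-\epsilon e}
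\leq2\sqrt{1+\epsilon^2}.
\]
As $f$ may be replaced by $-f$, this shows that
\begin{equation}\label{e:two}
|\scal{Ke}{f}|\leq2.
\end{equation}

Now let $u=\sum_i\xi_ie_i$ and $v=\sum_i\eta_if_i$, where $e_i,f_i\in\KK_i$ are
unit vectors and $\xi_i,\eta_i>0$. Vectors of this form are dense in $\KK$. Both
families $(e_i)$ and $(f_i)$ are orthonormal, so the matrix with entries
$t_{ij}=\scal{Te_j}{f_i}$ has norm at most $1$. Set
$\tau_i=\lambda_i\eta_i/\xi_i$ and $g_i=\xi_i/\sqrt{\lambda_i}$, and relabel the
summands so that $\tau_1\leq\cdots\leq\tau_m$. Then
$\eta_i\xi_j\scal{Ke_j}{f_i}=\tau_ig_ig_jt_{ij}$, and therefore
\[
\scal{Ku}{v}=\sum_{i,j}\min\{\tau_i,\tau_j\}g_ig_jt_{ij}
+\sum_{i>j}\Big(1-\frac{\tau_j}{\tau_i}\Big)\eta_i\xi_j\scal{Ke_j}{f_i}.
\]
The matrix $(\min\{\tau_i,\tau_j\}g_ig_j)$ is the Gram matrix of the functions
$g_i1_{[0,\tau_i]}$ in $L^2(\RR)$, so it is positive semidefinite. Hence the
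first sum is at most its trace, which is $\sum_i\xi_i\eta_i$. Using \eqref{e:two}
in the second sum, we obtain
\[
\scal{Ku}{v}\leq\sum_i\eta_i\xi_i+2\sum_{i>j}\eta_i\xi_j
=\scal{V_m\xi}{\eta}\leq\|V_m\|\,\|u\|\,\|v\|.
\]
We conclude by \eqref{e:DS}.
\end{proof}

The next lemma shows that, after a small change of the weights, $Q$ is cocoercive
up to a controlled error.

\begin{lemma}\label{l:tilt}
For every $\delta\in\left]0,1\right]$ there are weights $\mu_i$ such that
$\mu_i\leq\lambda_i\leq e^{\delta q}\mu_i$ and, for all $x,y\in\KK$,
\begin{equation}\label{e:tilt}
\|Qx-Qy\|_\mu^2\leq\frac{13}{\delta}\scal{x-y}{Qx-Qy}_\mu+65\|x-y\|_\mu^2.
\end{equation}
Consequently $Q$ is $(13/\delta+9)$-Lipschitzian for $\|\cdot\|_\mu$ and
$37q$-Lipschitzian for $\|\cdot\|_\lambda$.
\end{lemma}

\begin{proof}
Normalize the weights by $\min_i\lambda_i=1$. Let $n_1<\cdots<n_{q'}$ be the
values taken by $\lfloor\log_4\lambda_i\rfloor$, so that $q'\leq q$. Let $R_j$ be
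the orthogonal projector onto the sum of the $\KK_i$ with
$\lfloor\log_4\lambda_i\rfloor=n_j$. For these indices $i$ set
$\mu_i=\theta^j\lambda_i$, where $\theta=1/(1+\delta)\geq1/2$. Then
$\mu_i\leq\lambda_i\leq e^{\delta q}\mu_i$. For $j\geq1$ set
$P_j=\sum_{l<j}R_l$, so that $P_j=\Id$ for $j>q'$.

The weights $\mu_i$ do not depend on $Q$. By Lemma~\ref{l:lin} it is thus enough
to prove \eqref{e:tilt} for a linear operator $Q=T$. Set
$K=\Lambda^{1/2}T\Lambda^{-1/2}$, $H=(K+K^*)/2\geq0$ and $u=\Lambda^{1/2}(x-y)$.
Fix $j\leq q'$ and let $\Delta=2^{-n_j}\Lambda^{1/2}$. Then
$K=\Delta T\Delta^{-1}$, $\|R_j\Delta\|\leq2$ and $\|R_j\Delta^{-1}\|\leq1$. The
numbers $a=\|\Delta P_ju\|$ and $b=\|\Delta^{-1}(u-P_ju)\|$ satisfy
\begin{equation}\label{e:ab}
a^2\leq\sum_{l<j}4^{l+1-j}\|R_lu\|^2,\qquad
b^2\leq\sum_{l\geq j}4^{j-l}\|R_lu\|^2.
\end{equation}
Since $\|T\|\leq1$, the number $\chi=\scal{P_ju}{HP_ju}\geq0$ satisfies
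\[
\chi=\scal{P_ju}{Ku}-\scal{\Delta P_ju}{T\Delta^{-1}(u-P_ju)}
\leq\scal{P_ju}{Ku}+ab.
\]
Furthermore $\|R_jH^{1/2}\|^2=\|R_jHR_j\|\leq\|R_jKR_j\|\leq2$, whence
$\|R_jHP_ju\|\leq\sqrt{2\chi}$. From the identity
\[
R_jKu=2R_jHP_ju-R_j\Delta^{-1}T^*\Delta P_ju+R_j\Delta T\Delta^{-1}(u-P_ju)
\]
and the Cauchy--Schwarz inequality, we deduce that
\[
\|R_jKu\|^2\leq\big(\sqrt{8\chi}+a+2b\big)^2\leq13(\chi+a^2+b^2)
\leq13\scal{P_ju}{Ku}+\tfrac{39}{2}(a^2+b^2).
\]
Multiply by $\theta^j$ and sum over $j\leq q'$. The left-hand side becomes
$\|T(x-y)\|_\mu^2$. Since $\scal{u}{Ku}\geq0$ and
$\sum_{j>l}\theta^j=\theta^l/\delta$, we have
\[
\sum_{j=1}^{q'}\theta^j\scal{P_ju}{Ku}\leq\sum_{j=1}^{\infty}\theta^j\scal{P_ju}{Ku}
=\frac1\delta\sum_l\theta^l\scal{R_lu}{Ku}=\frac1\delta\scal{x-y}{T(x-y)}_\mu.
\]
By \eqref{e:ab}, the coefficient of $\|R_lu\|^2$ in the remaining terms is at most
\[
\tfrac{39}{2}\Big(\sum_{j>l}\theta^j4^{l+1-j}+\sum_{j\leq l}\theta^j4^{j-l}\Big)
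\leq\tfrac{39}{2}\big(\tfrac43+2\big)\theta^l=65\,\theta^l.
\]
This proves \eqref{e:tilt}. The first Lipschitz bound follows because
$t^2\leq13t/\delta+65$ implies $t\leq13/\delta+\sqrt{65}$. For the second, take
$\delta=1/q$ and note that $\sqrt e\,(13q+9)\leq37q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:lift}, a point $(x,y,v_1,v_2)$ is a zero of $\AAA+\QQQ$ if and only if
\begin{equation}\label{e:zer}
z-L^*N^*v_1\in Ax+Cx,\quad M^*v_2=N^*v_1,\quad v_1\in DN(Lx-r-y),\quad v_2\in BMy.
\end{equation}
Comparing with \eqref{e:sys}, we see that $(x,y,v_1,v_2)\mapsto(x,N^*v_1)$ maps
$\zer(\AAA+\QQQ)$ onto $\Omega$. In particular $\zer(\AAA+\QQQ)\neq\varnothing$.
The operator $\SSS$ is skew. Its norm is that of $(x,y)\mapsto(NLx-Ny,My)$, which
is at most $\sigma$ by the triangle and Cauchy--Schwarz inequalities. This
reformulation is the one used in \cite{BeC,DV}.

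For each $k$, choose $i(k)$ such that $N_kL_{k,i(k)}\neq0$, and take $i(k)=1$ if
there is no such index. Then $\KK$ is the direct sum of the $m$ spaces
\[
\KK_i=\HH_i\oplus\bigoplus_{k\colon i(k)=i}(\GG_k\oplus\XX_k\oplus\YY_k).
\]
By \eqref{e:comp}, $\SSS$ commutes with $\Lambda$. It is therefore skew and of
norm at most $\sigma$ for $\scal\cdot\cdot_\lambda$ as well. Hence $\QQQ$ is
$\lambda$-monotone. The operator $\AAA$ is a product of maximally monotone
operators on the $\KK_i$, so it is maximally monotone for \emph{every} choice of
weights. Its resolvent does not depend on this choice.

\smallskip
(i) and (ii) under (a): Lemmas~\ref{l:cot} and \ref{l:tilt}, applied to $C/\nu_0$
on $\HH$, show that $\QQQ$ is $\beta$-Lipschitzian for $\|\cdot\|_\lambda$. We
use \cite[Theorem 2.5]{BAC}, which states the following. If $\AAA$ is maximally
monotone, $\QQQ$ is monotone and $\beta$-Lipschitzian, and
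$\zer(\AAA+\QQQ)\neq\varnothing$, then \eqref{e:alg}, with absolutely summable
errors and step sizes as in (a), satisfies (i) and converges weakly to a zero of
$\AAA+\QQQ$. It suffices to apply this result in
$(\KK,\scal\cdot\cdot_\lambda)$.

\smallskip
(i) and (ii) under (b): Set $F=\gamma\QQQ$ and
$\tau=\gamma(\nu_0+\sigma)\leq1/130$. Apply Lemma~\ref{l:tilt} to $F/\tau$ with
$\delta=130\tau$. We obtain weights $\mu$ such that
\begin{equation}\label{e:F}
\|Fw-Fw'\|_\mu^2\leq\tfrac1{10}\scal{w-w'}{Fw-Fw'}_\mu+65\tau^2\|w-w'\|_\mu^2,
\end{equation}
and $F$ is Lipschitzian for $\|\cdot\|_\mu$ with constant $1/10+9\tau\leq1/5$. Set
\[
d_n=w_n-p_n,\quad e_n=Fp_n-Fw_n,\quad t_n=d_n+e_n,\quad
h_n=p_n-p_{n+1},\quad f_n=Fp_n-Fp_{n+1}.
\]
By \eqref{e:alg},
\begin{equation}\label{e:rel}
w_{n+1}=p_n-e_n,\qquad t_n-Fp_n\in\gamma\AAA p_n,\qquad
h_n=d_{n+1}+e_n=t_{n+1}+e_n-e_{n+1}.
\end{equation}
Since $\AAA$ is $\mu$-monotone,
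\begin{align*}
\scal{h_n}{f_n}_\mu&\leq\scal{t_{n+1}+e_n-e_{n+1}}{t_n-t_{n+1}}_\mu\\
&\leq\tfrac12\big(\|t_n\|_\mu^2-\|t_{n+1}\|_\mu^2\big)+\tfrac12\|e_n-e_{n+1}\|_\mu^2\\
&\leq\tfrac12\big(\|t_n\|_\mu^2-\|t_{n+1}\|_\mu^2\big)+\|e_n\|_\mu^2+\|e_{n+1}\|_\mu^2.
\end{align*}
On the other hand $e_{n+1}=-f_n+(Fp_n-Fw_{n+1})$, so that
$\|e_{n+1}\|_\mu\leq\|f_n\|_\mu+\|e_n\|_\mu/5$. Using \eqref{e:F}, \eqref{e:rel}
and $260\tau^2\leq1/50$, we get
\begin{align*}
\|e_{n+1}\|_\mu^2
&\leq\tfrac15\scal{h_n}{f_n}_\mu+130\tau^2\|d_{n+1}+e_n\|_\mu^2+\tfrac2{25}\|e_n\|_\mu^2\\
&\leq\tfrac1{10}\big(\|t_n\|_\mu^2-\|t_{n+1}\|_\mu^2\big)
+\tfrac15\|e_{n+1}\|_\mu^2+\tfrac3{10}\|e_n\|_\mu^2+260\tau^2\|d_{n+1}\|_\mu^2.
\end{align*}
Summation gives
$\sum_{n\leq l}\|e_n\|_\mu^2\leq c+520\tau^2\sum_{n\leq l}\|d_n\|_\mu^2$, with $c$
independent of $l$. Passing from $\mu$ to $\lambda$ costs a factor
$e^{130\tau q}\leq q+1$. Since $\log(q+1)\leq q/\sqrt{q+1}$, we have
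$520\tau^2(q+1)\leq520/130^2<1/2$. Hence
\begin{equation}\label{e:sum}
(\forall l\in\NN)\quad
\sum_{n\leq l}\|e_n\|_\lambda^2\leq(q+1)c+\frac12\sum_{n\leq l}\|d_n\|_\lambda^2.
\end{equation}
Now let $w\in\zer(\AAA+\QQQ)$. Since $t_n\in\gamma(\AAA+\QQQ)p_n$, we have
$\scal{p_n-w}{t_n}_\lambda\geq0$. Expanding $w_n-w=(p_n-w)+d_n$ and
$w_{n+1}-w=(p_n-w)-e_n$, we find
\begin{equation}\label{e:fej}
\|w_{n+1}-w\|_\lambda^2\leq\|w_n-w\|_\lambda^2-\|d_n\|_\lambda^2+\|e_n\|_\lambda^2.
\end{equation}
It follows from \eqref{e:sum} and \eqref{e:fej} that $(d_n)$ and $(e_n)$ are
square summable, and then that $(\|w_n-w\|_\lambda)$ converges. In particular
$d_n\to0$ and $t_n\to0$. The operator $\AAA+\QQQ$ is maximally monotone for
$\scal\cdot\cdot_\lambda$, so its graph is sequentially closed in the weak--strong
topology. Thus every weak sequential cluster point of $(w_n)$ is a zero of
$\AAA+\QQQ$, and Opial's lemma yields (ii).

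\smallskip
(iii): Set $\widetilde p_n=p_n-b_n$ and
$\widetilde t_n=\gamma_n^{-1}(w_n-\widetilde p_n)+\QQQ\widetilde p_n-\QQQ w_n-a_n$.
Then $\widetilde t_n\in(\AAA+\QQQ)\widetilde p_n$. By (i),
$w_n-\widetilde p_n\to0$ and $\widetilde t_n\to0$. If $\widetilde p_n^{\,j}$
denotes the component of $\widetilde p_n$ in $\HH_j$, then
\[
\lambda_j\phi\big(\|\widetilde p_n^{\,j}-\overline x_j\|\big)
\leq\scal{\widetilde p_n-\overline w}{\widetilde t_n}_\lambda\to0,
\]
which gives the claim.
\end{proof}

\begin{remark}\label{r:1}\
\begin{enumerate}
\item Summands with equal weights can be merged. Hence $m$ may be replaced in
(a) and (b) by any bound on the number of distinct weights. For equal weights,
(a) then becomes the rule $\beta=\nu_0+\sigma$ of \cite{DV}.
\item Davies and Simon \cite[Theorem 6.3]{DS} proved, in an equivalent form, that
the norm of a monotone $n\times n$ matrix is at most $\cot(\pi/(4n))$ times its
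spectral radius. This gives Lemma~\ref{l:cot} when $Q$ is linear and each $\KK_i$
is a line, and the comparison with $V_m$ is their idea. They triangularize the
matrix, which makes the dimension appear. In Lemma~\ref{l:cot} only the number of
summands appears.
\item Condition \eqref{e:comp} cannot be dropped. Take $m=2$, $s=1$, all spaces
equal to $\RR$, $Cx=(x_2,-4x_1)$, $Lx=x_1-x_2$, $M=N=\Id$, and let $A$, $B^{-1}$,
$D^{-1}$, $z$, $r$ be zero. Then \eqref{e:mon} holds with $\lambda=(4,1)$, and
$\QQQ$ is an invertible real $5\times5$ matrix of trace zero. It has a nonzero
real eigenvalue, and therefore an eigenvalue with negative real part. Thus the
iteration matrix $\Id-\gamma\QQQ+\gamma^2\QQQ^2$ has spectral radius larger than
$1$ for all small $\gamma>0$.
\item Inequality \eqref{e:tilt} is a semimonotonicity property in the sense of
\cite{EPLP}. Comparing consecutive resolvent steps, as we did under (b), is a
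familiar device in last-iterate analysis \cite{COZ}. Here it is used in one
scalar product, while the distance to the solutions is measured in another.
\end{enumerate}
\end{remark}

\section{Optimality of the conditions}\label{s:3}

In this section $\GG=\XX=\YY=\{0\}$, $z=0$, and there are no errors. Then
$\sigma=0$, the system is \eqref{e:sys0}, and the algorithm is \eqref{e:fbf}. We
call an instance of Problem~\ref{prob} \emph{linear} if moreover $\nu_0=1$, the
spaces $\HH_i$ are finite-dimensional, and the operators $A_i$ and $C$ are linear.
Such an instance has the solution $0$. Since $A$ commutes with $\Lambda$, the
change of variable $x\mapsto\Lambda^{1/2}x$ turns \eqref{e:fbf} into the same
iteration with $K=\Lambda^{1/2}C\Lambda^{-1/2}$ in place of $C$. The conditions
on $C$ become
\begin{equation}\label{e:adm}
K\ \text{is monotone}\quad\text{and}\quad\|\Lambda^{-1/2}K\Lambda^{1/2}\|\leq1.
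\end{equation}
If $\lambda_i=t^{2i}$ with $t>1$, then summing over the subdiagonals gives
\begin{equation}\label{e:Vt}
\|\Lambda^{-1/2}V_m\Lambda^{1/2}\|\leq1+2\sum_{k\geq1}t^{-k}=\frac{t+1}{t-1}.
\end{equation}

\begin{theorem}\label{t:var}
Let $t>1$ and $\gamma>\frac{t+1}{t-1}\tan\frac{\pi}{4m}$. There exist a linear
instance with weights $\lambda_i=t^{2i}$, a number
$\varepsilon\in\left]0,\gamma\right[$, and a periodic sequence $(\gamma_n)$ in
$\{\varepsilon,\gamma\}$ for which \eqref{e:fbf} has an unbounded orbit.
\end{theorem}

\begin{proof}
One long step will stretch a vector, and many short steps will turn it back to
its original direction with little loss.

Set $K_0=\frac{t-1}{t+1}V_m$. By \eqref{e:DS}, there are unit vectors
$u,v\in\RR^m$ and $\alpha>1$ such that $\gamma K_0u=\alpha v$. Choose a skew
matrix $W$ with $\exp(-W)v=u$. (If $m=1$, then $u=v$ and $W=0$.) Fix
$\vartheta>\|\Lambda^{-1/2}W\Lambda^{1/2}\|$. The matrix $\gamma\exp(-W)K_0$ has
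the eigenvalue $\alpha$. By continuity of the spectral radius, we can fix an
integer $d$ such that $\gamma\exp(-W_d)K_0$ has spectral radius larger than $1$,
where
\[
W_d=\frac{\vartheta}{2d}K_0+\Big(1-\frac1{2d}\Big)W.
\]

Let every $\HH_i$ be $\RR^{2d}$, so that $\HH=\RR^m\otimes\RR^{2d}$. Let $U$ be
the skew matrix with diagonal blocks
$\big(\begin{smallmatrix}0&-l\\ l&0\end{smallmatrix}\big)$, $1\leq l\leq d$. Let
$P$ be the orthogonal projector onto the line spanned by
$e=d^{-1/2}(1,0,\ldots,1,0)$. Then $U$ is invertible and $\exp(2\pi U)=\Id$. The
coordinates of $\exp(\theta U)e$ are $d^{-1/2}\cos l\theta$ and
$d^{-1/2}\sin l\theta$, whence
\begin{equation}\label{e:av}
\frac1{2\pi}\int_0^{2\pi}\exp(\theta U)P\exp(-\theta U)\,d\theta=\frac1{2d}\Id.
\end{equation}
For an integer $k\geq1$, set
\[
K=K_0\otimes P+\vartheta^{-1}W\otimes(\Id-P),\qquad
A_1=\cdots=A_m=\frac{2\pi k}{\vartheta}U.
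\]
By \eqref{e:Vt} and the choice of $\vartheta$, $K$ satisfies \eqref{e:adm}. A
step of size $\epsilon$ is the linear map
\[
G_\epsilon=\epsilon K+(\Id-\epsilon K)(\Id+\epsilon A)^{-1}(\Id-\epsilon K).
\]
As $k\to\infty$, we have $(\Id+\gamma A)^{-1}\to0$, and hence
$G_\gamma\to\gamma K$. Moreover, Duhamel's formula and \eqref{e:av} give
\[
\exp\Big(-\frac\vartheta k(A+K)\Big)
=\exp\Big(-2\pi\Id\otimes U-\frac\vartheta kK\Big)
=\Id-\frac1k\,W_d\otimes\Id+O(k^{-2}).
\]
Taking the $k$th power, we see that
\[
\exp\big(-\vartheta(A+K)\big)G_\gamma\to\gamma\big(\exp(-W_d)\otimes\Id\big)K .
\]
The limit leaves $\RR^m\otimes e$ invariant and acts there as
$\gamma\exp(-W_d)K_0$. We can therefore fix $k$ such that
$\exp(-\vartheta(A+K))G_\gamma$ has spectral radius larger than $1$.

Finally, $G_\epsilon=\Id-\epsilon(A+K)+O(\epsilon^2)$, so that
$(G_{\vartheta/j})^j\to\exp(-\vartheta(A+K))$ as $j\to\infty$. For $j$ large and
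$\varepsilon=\vartheta/j<\gamma$, the map $G_\varepsilon^{\,j}G_\gamma$ has
spectral radius larger than $1$, and hence an unbounded orbit.
\end{proof}

The next two proofs use the following observation. Let $F$ be linear, let
$\zeta\Id-F$ be invertible, and let $p$ be a vector. Set
\begin{equation}\label{e:wa}
w=(\zeta\Id-F)^{-1}(\Id-F)p,\qquad a=w-Fw-p=(1-\zeta)w-Fp.
\end{equation}
If $a\in\gamma Ap$, then $J_{\gamma A}(w-Fw)=p$. A step of size $\gamma$ with
coupling $F/\gamma$ then sends $w$ to $p-Fp+Fw=\zeta w$.

\begin{theorem}\label{t:const}
Let $\gamma\geq9\log(m+1)/m$. There is a linear instance with weights
$\lambda_i=4^i$ and symmetric positive semidefinite $A_i$ for which
\eqref{e:fbf}, with $\gamma_n\equiv\gamma$, has an unbounded orbit.
\end{theorem}

\begin{proof}
If $m<20$, then $\gamma>1$. With $A=0$ and $C=\Id$, each step multiplies the
iterate by $1-\gamma+\gamma^2>1$. Let now $m\geq20$, and set
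\[
g=\frac{3\log m}{m}\leq\frac12,\qquad\eta=\frac{g}{4m},\qquad\zeta=1+\eta.
\]
Let $e_1,\ldots,e_m$ be the canonical basis of $\RR^m$. Define
\[
F^0=gV_m,\quad p^0=e_1+e_m,\qquad
F^l=g(e_{l+1}e_l^{\top}-e_le_{l+1}^{\top}),\quad p^l=\sqrt{l+1}\,(e_l+e_{l+1})
\]
for $1\leq l\leq m-1$. Let $w^l$ and $a^l$ be associated with $F^l$ and $p^l$ by
\eqref{e:wa}. We claim that
\begin{equation}\label{e:pos}
\pi_i=\sum_{l=0}^{m-1}p_i^la_i^l>0\qquad(1\leq i\leq m).
\end{equation}

For $l\geq1$ the matrix $F^l$ is skew, so $\|w^l\|\leq\|p^l\|\leq2\sqrt{l+1}$.
Since $a^l=-\eta w^l-F^lp^l$, it follows that
\begin{equation}\label{e:tr}
p_l^la_l^l\geq(l+1)(g-2\eta),\qquad p_{l+1}^la_{l+1}^l\geq-(l+1)(g+2\eta).
\end{equation}
For $l=0$ we have $a^0=-gV_mp^0-\eta p^0+\eta^2(\zeta\Id-gV_m)^{-1}p^0$. Let $Z$ be
the lower shift matrix and let $\rho=(\zeta+g)/(\zeta-g)$. Then
$V_m=(\Id+Z)(\Id-Z)^{-1}$, and
\[
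(\zeta\Id-gV_m)^{-1}=\frac{(\Id-Z)(\Id-\rho Z)^{-1}}{\zeta-g}
=\frac{\Id}{\zeta-g}+\frac{2g}{(\zeta+g)^2}\sum_{k=1}^{m-1}\rho^{k+1}Z^k.
\]
All entries of this matrix are nonnegative. Since
$\log\rho\geq2g/\zeta\geq2g(1-\eta)$, we have
$\rho^m\geq m^6e^{-g^2/2}\geq m^6/2$. As $\zeta+g\leq2$, the entry $(m,1)$ is at
least $gm^6/4$. Its product with $\eta^2$ is at least
$\frac9{64}gm^2\log^2m\geq gm^2$. Therefore
\begin{equation}\label{e:gain}
p_1^0a_1^0\geq-g-\eta,\qquad p_m^0a_m^0\geq-3g-\eta+gm^2.
\end{equation}
The products $p_i^la_i^l$ which do not appear in \eqref{e:tr} or \eqref{e:gain}
are zero. Thus
\[
\pi_1\geq g-5\eta,\qquad\pi_i\geq g-2(2i+1)\eta\quad(1<i<m),\qquad
\pi_m\geq g(m^2-m-4),
\]
which proves \eqref{e:pos}.

Let $\HH$ be the space of real arrays $(x_i^l)$ with $1\leq i\leq m$ and
$0\leq l\leq m-1$, where $\HH_i$ carries the coordinates $x_i=(x_i^l)_l$. Let
$F=\bigoplus_lF^l$. Since $\gamma\geq3g$, it follows from \eqref{e:Vt} with $t=2$
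and from $\|\Lambda^{-1/2}F^l\Lambda^{1/2}\|=2g$ for $l\geq1$ that $K=F/\gamma$
satisfies \eqref{e:adm}. Set $A_ix_i=(\gamma\pi_i)^{-1}\scal{x_i}{a_i}a_i$. By
\eqref{e:pos}, $A_i$ is symmetric positive semidefinite and $\gamma A_ip_i=a_i$.
Hence $(\zeta^nw)_{n\in\NN}$ is an orbit, and $w\neq0$ because $p\neq0$.
\end{proof}

Consider all instances of this section with $\nu_0=1$, given $m$ and $\kappa$, and
at least one solution. Let $\Gamma_{\rm var}(m,\kappa)$ be the supremum of those
$\gamma$ for which every orbit of \eqref{e:fbf} converges weakly, on every such
instance, whenever $0<\inf\gamma_n\leq\sup\gamma_n\leq\gamma$. Define
$\Gamma_{\rm const}(m,\kappa)$ in the same way with constant step sizes.

\begin{corollary}\label{c:thr}
We have $\Gamma_{\rm var}(m,+\infty)=\tan(\pi/(4m))$. For every
$\kappa\in[1,+\infty]$, with $q$ as in Theorem~\ref{t:main},
\[
\frac1{37q}\leq\Gamma_{\rm var}(m,\kappa)\leq\frac3q,\qquad
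\frac{\log(q+1)}{130\,q}\leq\Gamma_{\rm const}(m,\kappa)\leq\frac{9\log(q+1)}{q}.
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{t:main}. For the first upper bound, let
$t\to\infty$ in Theorem~\ref{t:var}. For the other two, use Theorem~\ref{t:var}
with $t=2$ and Theorem~\ref{t:const}, both with $q$ in place of $m$. The ratios of
the weights are at most $4^{q-1}\leq\kappa$, and $\tan(\pi/(4q))\leq1/q$. Then
append $m-q$ trivial inclusions of weight $4$.
\end{proof}

We turn to the necessity of \eqref{e:mon}. Call $C$ \emph{irreducible} if there
is no nonempty proper subset $I$ of $\{1,\ldots,m\}$ such that $(C_ix)_{i\in I}$
depends only on $(x_i)_{i\in I}$. If there were such a set, the inclusions indexed
by $I$ would form a system of their own. For an integer $d$, let
$C^{[d]}(x^1,\ldots,x^d)=(Cx^1,\ldots,Cx^d)$. We regard $C^{[d]}$ as a coupling of
$m$ variables on $\HH^d=\HH_1^d\oplus\cdots\oplus\HH_m^d$.

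\begin{theorem}\label{t:conv}
Let $\HH$ be finite-dimensional and let $C\colon\HH\to\HH$ be irreducible and
$\nu_0$-Lipschitzian. Then the following are equivalent.
\begin{enumerate}
\item $C$ satisfies \eqref{e:mon} for some positive weights.
\item There is $\gamma\in\left]0,1/\nu_0\right[$ with the following property. For
all maximally monotone $A_i$ on $\HH_i^{2m}$ such that
$\zer(A+C^{[2m]})\neq\varnothing$, every orbit of \eqref{e:fbf} with coupling
$C^{[2m]}$ and $\gamma_n\equiv\gamma$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Apply Theorem~\ref{t:main} to $C^{[2m]}$.

(ii)$\Rightarrow$(i): Assume that (i) fails. We begin with a separation argument
of the kind used for diagonally stable matrices in \cite{BBP}. Let
$\Sigma\subset\RR^m$ be the convex cone generated by the vectors
$(\scal{h_i}{(C'(x)h)_i})_{1\leq i\leq m}$, where $h\in\HH$ and $x$ is a point of
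differentiability of $C$. By Rademacher's theorem, almost every $x$ is such a
point. Suppose that $\Sigma$ does not meet $\left]-\infty,0\right[^m$. Then there
is a nonzero $\lambda\in\left[0,+\infty\right[^m$ such that
\begin{equation}\label{e:sep}
\sum_i\lambda_i\scal{h_i}{(C'(x)h)_i}\geq0\quad\text{for all $h$ and almost all $x$.}
\end{equation}
Let $I=\{i\mid\lambda_i>0\}$. For $j\notin I$, the sum in \eqref{e:sep} is affine
in $h_j$ and bounded below, so it does not depend on $h_j$. Hence
$\partial_jC_i=0$ almost everywhere for $i\in I$ and $j\notin I$. As $C$ is
Lipschitzian, $(C_ix)_{i\in I}$ depends only on $(x_i)_{i\in I}$, and
irreducibility gives $I=\{1,\ldots,m\}$. Mollifying \eqref{e:sep} and integrating
along segments then yields (i), a contradiction.

Thus $\Sigma$ contains a vector with negative coordinates. By Carath\'eodory's
theorem for cones, this vector is a sum of $m$ generators. In other words,
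$C^{[m]}$ has a derivative $T$ at some $\xi\in\HH^m$, and there is $h\in\HH^m$
such that
\begin{equation}\label{e:neg}
\scal{h_i}{(Th)_i}<0\qquad(1\leq i\leq m).
\end{equation}

Let $\gamma\in\left]0,1/\nu_0\right[$ be arbitrary. We construct a nonconstant
periodic orbit. Identify $\HH^{2m}$ with the complexification of $\HH^m$, keeping
its real scalar product. Set $\overline x=\xi+\mathrm i\xi$ and
$Fx=\gamma(C^{[2m]}(\overline x+x)-C^{[2m]}\overline x)$. Then $F$ is a strict
contraction, $F0=0$, and $F'(0)$ is the complexification of $\gamma T$. Let
$\zeta=\exp(2\pi\mathrm i/d)$, and let $w$ and $a$ be associated with $\gamma T$
and $h$ by \eqref{e:wa}. As $d\to\infty$ we have $a\to-\gamma Th$. By
\eqref{e:neg}, we can fix an integer $d\geq2$ such that $\scal{h_i}{a_i}>0$ for
every $i$.

For $\epsilon>0$ set $p_n=\epsilon\zeta^nh$. By the contraction principle in the
space of $d$-periodic sequences, the recursion $w_{n+1}=Fw_n+p_n-Fp_n$ has a
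unique $d$-periodic solution. The sequence $(\epsilon\zeta^nw)$ satisfies this
recursion up to $o(\epsilon)$ as $\epsilon\downarrow0$. Hence
\[
w_n=\epsilon\zeta^nw+o(\epsilon),\qquad
u_n:=w_n-Fw_n-p_n=\epsilon\zeta^na+o(\epsilon).
\]
It follows that
\begin{align*}
\scal{(p_n)_i}{(u_n)_i}&=\epsilon^2\scal{h_i}{a_i}+o(\epsilon^2),\\
\scal{(p_n-p_l)_i}{(u_n-u_l)_i}&=\epsilon^2|\zeta^n-\zeta^l|^2\scal{h_i}{a_i}+o(\epsilon^2).
\end{align*}
For small $\epsilon$, the pair $(0,0)$ and the $d$ pairs $((p_n)_i,(u_n)_i)$
therefore form a monotone set, for every $i$. Extend this set to the graph of a
maximally monotone operator $\widetilde A_i$, and let
\[
A_i=\gamma^{-1}\widetilde A_i(\cdot-\overline x_i)-(C^{[2m]}\overline x)_i .
\]
Then $\overline x\in\zer(A+C^{[2m]})$, and $(\overline x+w_n)$ is a periodic orbit
of \eqref{e:fbf} whose resolvent steps give $\overline x+p_n$. The orbit is not
constant, because $(p_n)$ is not. Hence (ii) fails.
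\end{proof}

\begin{remark}\
\begin{enumerate}
\item Backtracking does not detect the instability. The test
$\gamma\|Cp_n-Cx_n\|\leq\theta\|p_n-x_n\|$ of \cite{Tse}, where $0<\theta<1$,
accepts every trial step $\gamma\leq\theta/\nu_0$. By Theorem~\ref{t:const}, any
fixed trial step in this range fails once $m$ is large.
\item The numerical constants $37$, $130$ and $9$ have not been optimized, and
condition (b) improves on (a) only for very large $q$. We have determined the
order of $\Gamma_{\rm const}$ but not its exact value.
\end{enumerate}
\end{remark}

\section{Applications to Nash equilibrium problems}\label{s:4}

Multiplying the loss of a player by a positive number does not change the
equilibria of a game. This makes \eqref{e:mon} the natural hypothesis in the
following noncooperative counterpart of \cite[Problem 3.1]{DV}. We write
$\ell\vuo g$ for the infimal convolution $x\mapsto\inf_y(\ell(x-y)+g(y))$.

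\begin{problem}\label{prob2}
Take spaces, vectors and linear operators as in Problem~\ref{prob}, with $s=m$ and
$L_{k,i}=0$ for $k\neq i$. Let $f_i$, $g_i$, $\ell_i$ be proper lower
semicontinuous convex functions on $\HH_i$, $\YY_i$, $\XX_i$, respectively. Let
$\varphi_i\colon\HH\to\RR$ be differentiable in the $i$th variable. Suppose that
$C=(\nabla_i\varphi_i)_{1\leq i\leq m}$ is $\nu_0$-Lipschitzian and satisfies
\eqref{e:mon} for some unknown positive weights. The task is to find
$\overline x\in\HH$ such that, for every $i$, $\overline x_i$ minimizes
\begin{equation}\label{e:nash}
x_i\mapsto f_i(x_i)-\scal{x_i}{z_i}+\varphi_i(x_i;\overline x_{-i})
+\big((\ell_i\circ N_i)\vuo(g_i\circ M_i)\big)(L_{i,i}x_i-r_i),
\end{equation}
where $(x_i;\overline x_{-i})$ is $\overline x$ with its $i$th component replaced
by $x_i$.
\end{problem}

\begin{corollary}\label{c:nash}
In Problem~\ref{prob2}, set $A_i=\partial f_i$, $B_i=\partial g_i$ and
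$D_i=\partial\ell_i$, and suppose that \eqref{e:sys} has a solution. Run
\eqref{e:alg} with absolutely summable errors and with step sizes in a compact
subset of $\left]0,1/(\nu_0\cot(\pi/(4m))+\sigma)\right[$. Then $(x_n)$ converges
weakly to a solution of Problem~\ref{prob2}. If $f_j$ is strongly convex, the
$j$th component converges strongly.
\end{corollary}

\begin{proof}
Condition \eqref{e:comp} holds trivially, so Theorem~\ref{t:main} applies with
$\kappa=+\infty$. The limit $(\overline x,\overline y,\overline v_1,\overline v_2)$
satisfies \eqref{e:zer}. By \eqref{e:mon}, each $\varphi_i$ is convex in the $i$th
variable. Add the subgradient inequalities which correspond to the $i$th
components of the three inclusions in \eqref{e:zer}. The linear terms cancel, since
$M_i^*\overline v_{2,i}=N_i^*\overline v_{1,i}$. Hence
$(\overline x_i,\overline y_i)$ minimizes
\[
(x_i,y_i)\mapsto f_i(x_i)-\scal{x_i}{z_i}+\varphi_i(x_i;\overline x_{-i})
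+\ell_i\big(N_i(L_{i,i}x_i-r_i-y_i)\big)+g_i(M_iy_i).
\]
Taking the infimum over $y_i$ shows that $\overline x_i$ minimizes \eqref{e:nash}.
The last assertion follows from Theorem~\ref{t:main}(iii).
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{t:const}, the operators $A_i$ and the diagonal blocks
of $C$ are symmetric. These instances are therefore quadratic games of the form
\eqref{e:nash}, and the order $(\log m)/m$ for constant step sizes is sharp within
Problem~\ref{prob2}. The instances of Theorem~\ref{t:var} have skew $A_i$, and we
do not claim that the constant in Corollary~\ref{c:nash} is optimal for games.
\end{remark}

\begin{example}
Let $\psi\colon\HH\to\RR$ be convex with a Lipschitzian gradient, and let
$E_{ij}\colon\HH_j\to\HH_i$, $i\neq j$, be bounded linear operators with
$E_{ji}=-E_{ij}^*$. Consider the losses
\[
\varphi_i(x)=\omega_i\Big(\psi(x)+\sum_{j\neq i}\scal{x_i}{E_{ij}x_j}\Big).
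\]
The players share the cost $\psi$ and exchange zero-sum payments, and each values
the result at a private rate $\omega_i>0$. The coupling need not be monotone. For
instance, it is not when $m=2$, $\psi=0$, $E_{12}\neq0$ and
$\omega_1\neq\omega_2$. However, \eqref{e:mon} holds with $\lambda_i=1/\omega_i$.
The step sizes of Corollary~\ref{c:nash} depend on the rates only through a bound
$\nu_0$ on the Lipschitz constant of $C$, however different the rates are.
\end{example}

\end{document}
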